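\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\Ld}{L^{\dagger}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Solve}{\mathtt{Solve}}

\title{Diagonal of Pseudoinverse of Graph Laplacian:\\
A Short Proof of Fast Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several centrality measures of a network, and its Kirchhoff index, are
determined by the diagonal of the pseudoinverse of its Laplacian. Lu, Xu and
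Zhang proved that this diagonal can be estimated to small relative error in
nearly linear time, using a random projection and a Laplacian solver. The main
work in their proof is to control the error of the solver. A shorter argument
of Koutis, Levin and Peng applies when the solver is a fixed symmetric linear
operator. In this paper we give an elementary proof that needs only the usual
accuracy guarantee for each separate solve. The Cauchy--Schwarz inequality
shows that every entry of the output, once normalized, is within $\eps/2$ of a
standard normal variable. A comparison of two Gaussian densities then gives the
theorem, with its original number of rows and success probability. The solver
is the only result that we quote.
\end{abstract}

\noindent\textbf{Keywords:} graph Laplacian, pseudoinverse, diagonal
estimation, Laplacian solver, Kirchhoff index

\section{Introduction}

Much of the electrical structure of a graph can be read from the pseudoinverse
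$\Ld$ of its Laplacian $L$, and often the diagonal is enough. For a graph with
$N$ nodes, the sum of the resistance distances from node $u$ is
$N\Ld_{uu}+\mathrm{Tr}(\Ld)$, which determines the current flow centrality
of $u$. The Kirchhoff index is $N\,\mathrm{Tr}(\Ld)$~\cite{KR}.

Direct inversion takes $O(N^3)$ operations, so for large graphs one turns to
estimates. Consider a connected graph with $M$ edges, and let $c$ be the ratio
of its largest edge weight to its smallest. The main theorem of Lu, Xu and
Zhang~\cite[Section~4]{LXZ} gives, for $0<\eps<1$, an algorithm that runs in
time $\Otil(M\log c/\eps^2)$ and returns a matrix $\Zt$ with
$\lceil 24\log N/\eps^2\rceil$ rows such that, with probability at least
$1-1/N$,
\begin{equation}\label{eq:goal}
(1-\eps)^2\Ld_{uu}\le\norm{\Zt e_u}^2\le(1+\eps)^2\Ld_{uu}
\qquad\text{for every node }u.
\end{equation}
The rows of $\Zt$ are approximate solutions of Laplacian systems. The
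difficulty is that a solver controls its error in energy, which is a sum over
the whole graph, while \eqref{eq:goal} asks for a relative error at each node.

Our proof rests on the observation that $(\Ld_{uu})^{1/2}$, the quantity being
estimated, is also the factor that converts an error in energy into an error at
node $u$. The factor therefore cancels from the relative error, and no fact
about the shape or the weights of the graph is needed. The contributions are as
follows.
\begin{itemize}
\item We replace the error analysis of~\cite{LXZ} by a deterministic bound for
a single solve (Lemma~\ref{lem:error}). It holds for any output that meets the
solver's guarantee.
\item We deduce \eqref{eq:goal} for all $0<\eps<1$, in time $\Otil(M/\eps^2)$
(Theorem~\ref{thm:main}). The Johnson--Lindenstrauss lemma is not invoked, and
the one tail bound that we need is proved in a few lines.
\item We check that the argument also covers the random signs used
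in~\cite{LXZ}, and that the time bound can be made to hold in the worst case
(Proposition~\ref{prop:signs}).
\end{itemize}

\section{Preliminaries}

In this section we fix the notation. Logarithms are natural, $\norm{\cdot}$ is
the Euclidean norm, $e_u$ is the $u$th standard basis vector, and $\one$ is the
all-ones vector. The notation $\Otil$ hides powers of $\log N$ only. Operations
on real numbers have unit cost. In Section~\ref{sec:main} this includes drawing
a standard normal variable, while Section~\ref{sec:signs} uses only coin flips
for the random vectors.

\subsection{Graph Laplacian Matrix}

Let $\mathcal G=(V,E,w)$ be a connected simple undirected graph with $N\ge2$
nodes, $M$ edges and positive weights, so that $N-1\le M\le N^2$. Orient the
edges arbitrarily. Let $C$ be the $M\times N$ matrix whose row for the edge
$(u,v)$ is $\sqrt{w_{uv}}\,(e_u-e_v)^\top$. Then $C\one=0$, the Laplacian is
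$L=C^\top C$, and the energy norm is
$\norm{x}_L=(x^\top Lx)^{1/2}=\norm{Cx}$.

\subsection{Pseudoinverse of Graph Laplacian}

Since $\mathcal G$ is connected, the kernel of $L$ is spanned by $\one$. The
pseudoinverse $\Ld$ is the symmetric matrix that inverts $L$ on $\one^\perp$
and sends $\one$ to $0$. In particular,
\[
\Ld L\Ld=\Ld,\qquad \Ld Lx=L\Ld x=x\quad\text{for }x\perp\one .
\]
It can be computed in $O(N^3)$ time as
$\Ld=(L+\one\one^\top/N)^{-1}-\one\one^\top/N$.

\section{Related Work}

Spielman and Srivastava~\cite{SS} introduced the combination of a
Johnson--Lindenstrauss projection~\cite{JL,Ach} with a Laplacian solver, in
order to estimate effective resistances. The proof in~\cite{LXZ} adapts their
analysis. It first requires the projection to be accurate on all nodes and all
pairs of nodes. It then sums the solver error along paths, bounds the total by
Foster's theorem, and compares the result with a lower bound on $\Ld_{uu}$
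obtained from the largest eigenvalue of $L$. All of these steps disappear
below.

The simplest earlier argument known to us is that of Koutis, Levin and
Peng~\cite[Section~4]{KLP}; see also~\cite[Lemma~13]{JSSTZ}. It is written for
resistances, but it carries over to the diagonal. It takes the solver to be a
single symmetric matrix $S$ that approximates $\Ld$ in the positive
semidefinite order. It shows by operator inequalities that
$\norm{CSe_u}^2\approx\Ld_{uu}$, and then applies the Johnson--Lindenstrauss
lemma to the vectors $CSe_u$. For this, all solves must use the same linear
map, chosen independently of the projection. We apply concentration to the
exact solutions instead. Our proof thus needs no linearity, symmetry or
independence from the solver, and no operator inequalities. It covers, for
instance, conjugate gradients run to the stated accuracy, whose output is not
linear in the right-hand side. In exchange for its stronger hypothesis,
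\cite{KLP} allows a tolerance of order $\eps$, which saves a logarithmic
factor. That argument also already avoids the dependence on $c$.

The ingredients of our proof are classical. Papandreou and Yuille~\cite{PY}
estimate the variances of a Gaussian field by solving linear systems with
Gaussian right-hand sides, and they note the chi-square law of the estimator
for exact solves. This is the estimator used here; see~\cite{FL,EKN} for
related diagonal estimators. Lemma~\ref{lem:tail} is the usual Chernoff bound
for that law, of the kind used in~\cite{DG}. The inequality
$x_u^2\le\Ld_{uu}\norm{x}_L^2$ for $x\perp\one$, which underlies
Lemma~\ref{lem:error}, is a form of the Dirichlet
principle~\cite[Chapter~2]{LP}. Our contribution is the short route from these
facts to \eqref{eq:goal} with inexact solves. A different method, which samples
spanning trees and guarantees an absolute error, is due to Angriman et
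al.~\cite{APGM}.

\section{Fast Approximation of the Diagonal of Pseudoinverse of Graph
Laplacian}\label{sec:main}

In this section we prove the main theorem. We first write each diagonal entry
as a squared norm. For $u\in V$ let $a_u=C\Ld e_u$. Since $C^\top C=L$,
\begin{equation}\label{eq:kernel}
\norm{a_u}^2=\Ld_{uu},\qquad\qquad
a_u^\top Cx=e_u^\top\Ld Lx=x_u\quad\text{for all }x\perp\one .
\end{equation}
The second identity also shows that $a_u\ne0$. We will estimate $\norm{a_u}$
from the inner products of $a_u$ with Gaussian vectors, using the following
bound.

\begin{lemma}\label{lem:tail}
If $\xi$ is a standard Gaussian vector in $\R^k$ and $0<t<1$, then
\[
\Pr\Bigl[\,\bigl|\norm{\xi}/\sqrt k-1\bigr|\ge t\,\Bigr]\le 2e^{-kt^2/2}.
\]
\end{lemma}

\begin{proof}
For $s=1+t$ let $A=\{y:\norm y^2\ge s^2k\}$, and for $s=1-t$ let
$A=\{y:\norm y^2\le s^2k\}$. In both cases, at every $y\in A$ the density of
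$\xi$ divided by the density of $s\xi$ is
\[
s^k e^{-(1-s^{-2})\norm y^2/2}\le s^ke^{-k(s^2-1)/2}\le e^{-k(s-1)^2/2},
\]
where the last step uses $s\le e^{s-1}$. Integrating over $A$ gives
$\Pr[\xi\in A]\le e^{-kt^2/2}$.
\end{proof}

The inner products are supplied by the solver of Spielman and Teng, which is
the same published tool that is used in~\cite{SS,LXZ}.

\begin{lemma}[Spielman and Teng~\cite{ST}]\label{lem:solver}
Given $L$, a vector $y\perp\one$ and $0<\theta\le1/2$, an algorithm
$\Solve(L,y,\theta)$ finds, in expected time $\Otil(M\log(1/\theta))$, a vector
$x\perp\one$ with $\norm{x-\Ld y}_L\le\theta\norm{\Ld y}_L$.
\end{lemma}

The condition $x\perp\one$ is arranged by subtracting the mean, which does not
change the energy norm. The next lemma is the whole error analysis: one solve
approximates $a_u^\top g$ for all $u$, each on its own scale $\norm{a_u}$.

\begin{lemma}\label{lem:error}
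Let $g\in\R^M$, and let $x$ be any output of $\Solve(L,C^\top g,\theta)$. Then
\[
|x_u-a_u^\top g|\le\theta\,\norm g\,\norm{a_u}\qquad\text{for all }u\in V.
\]
\end{lemma}

\begin{proof}
We have $C^\top g\perp\one$, and the exact solution $z=\Ld C^\top g$ satisfies
$z\perp\one$ and $z_u=a_u^\top g$. Also
$\norm{Cz}^2=z^\top Lz=(Cz)^\top g$, so $\norm{Cz}\le\norm g$. By
\eqref{eq:kernel} and the Cauchy--Schwarz inequality,
\[
|x_u-z_u|=|a_u^\top C(x-z)|\le\norm{a_u}\cdot\theta\norm{Cz}
\le\theta\,\norm g\,\norm{a_u}.\qedhere
\]
\end{proof}

We can now prove the theorem of~\cite{LXZ}, without the factor $\log c$. The
running time is an expectation, as it is there, because of
Lemma~\ref{lem:solver}.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $\mathcal G$ and $0<\eps<1$, runs in expected
time $\Otil(M/\eps^2)$ and returns a $k\times N$ matrix $\Zt$, where
$k=\lceil24\log N/\eps^2\rceil$, such that with probability at least $1-1/N$,
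\[
(1-\eps)^2\Ld_{uu}\le\norm{\Zt e_u}^2\le(1+\eps)^2\Ld_{uu}
\qquad\text{for all }u\in V.
\]
\end{theorem}

\begin{proof}
Draw independent standard Gaussian vectors $g_1,\dots,g_k\in\R^M$. Let the
$i$th row of $\Zt$ be $\Solve(L,C^\top g_i,\theta_i)^\top/\sqrt k$, where
$\theta_i=\eps/(2+2\norm{g_i})$.

\emph{Accuracy.} Fix $u$ and put $\xi_i=a_u^\top g_i/\norm{a_u}$. These are
independent standard normal variables. By Lemma~\ref{lem:error}, each of the
$k$ coordinates of $\sqrt k\,\Zt e_u/\norm{a_u}$ is within $\eps/2$ of the
corresponding $\xi_i$. The triangle inequality gives
\begin{equation}\label{eq:close}
\biggl|\frac{\norm{\Zt e_u}}{\norm{a_u}}-\frac{\norm\xi}{\sqrt k}\biggr|
\le\frac\eps2 .
\end{equation}
By Lemma~\ref{lem:tail}, $\norm\xi/\sqrt k$ is within $\eps/2$ of $1$ except
with probability $2e^{-k\eps^2/8}\le2N^{-3}$. Hence, except with probability
$2N^{-2}\le1/N$, we have $1-\eps\le\norm{\Zt e_u}/\norm{a_u}\le1+\eps$ for all
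$u$. Now square, and use $\norm{a_u}^2=\Ld_{uu}$.

\emph{Running time.} Forming $C^\top g_i$ takes $O(M)$ time. If $\eps\ge2/N$,
then Jensen's inequality gives
$\Ex\log(1/\theta_i)\le\log\bigl((2+2\sqrt M)/\eps\bigr)=O(\log N)$, so the $k$
solves take expected time $\Otil(M/\eps^2)$. If $\eps<2/N$, then
$N^3=O(M/\eps^2)$ and we can afford to compute $\Ld$ exactly. In that case we
return instead the matrix with first row $(\norm{a_u})_{u\in V}$ and all other
rows zero.
\end{proof}

Algorithm~\ref{alg} summarizes the randomized procedure. Summing
\eqref{eq:goal} over $u$ shows that it also estimates the Kirchhoff index
within the same factors.

\begin{algorithm}[ht]
\caption{$\mathtt{SampleDiag}(\mathcal G,\eps)$}\label{alg}
\KwIn{a connected weighted graph $\mathcal G$ and a parameter $0<\eps<1$}
\KwOut{estimates of all $\Ld_{uu}$ and of the Kirchhoff index}
$k\leftarrow\lceil24\log N/\eps^2\rceil$\;
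\For{$i=1$ \KwTo $k$}{
  draw a standard Gaussian vector $g_i\in\R^M$\;
  row $i$ of $\Zt\leftarrow
  \Solve\bigl(L,\,C^\top g_i,\,\eps/(2+2\norm{g_i})\bigr)^\top/\sqrt k$\;
}
\Return $\norm{\Zt e_u}^2$ for each $u\in V$, and
$N\sum_{u}\norm{\Zt e_u}^2$\;
\end{algorithm}

\section{Random Signs and Worst-Case Running Time}\label{sec:signs}

The proof of Theorem~\ref{thm:main} is complete and does not depend on this
section. Here we show that Gaussian sampling and expected time are only
conveniences. The tail estimates for signs are standard~\cite{Ach,IN}, and we
include their proofs.

\begin{proposition}\label{prop:signs}
Let $g_1,\dots,g_k$ have independent uniform $\pm1$ entries, and let all solves
use a tolerance $\theta\le\eps/(3\sqrt M)$. Then \eqref{eq:goal} holds with
probability at least $1-2N^{-2}$. With this choice of vectors, the time bound
in Theorem~\ref{thm:main} can be made to hold in the worst case.
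\end{proposition}

\begin{proof}
Now $\norm{g_i}=\sqrt M$, so \eqref{eq:close} holds with $\eps/3$ in place of
$\eps/2$. Put $t=2\eps/3$. It suffices to show that each of the events
$\norm\xi\ge(1+t)\sqrt k$ and $\norm\xi\le(1-t)\sqrt k$ has probability at most
$N^{-3}$. Write $\xi_i=b^\top g_i$ with $\norm b=1$.

For the upper tail, $\Ex e^{r\xi_i}=\prod_j\cosh(rb_j)\le e^{r^2/2}$ for all
real $r$. If $\gamma$ is an independent standard normal variable and
$0<\lambda<1/2$, then
\[
\Ex e^{\lambda\xi_i^2}=\Ex e^{\sqrt{2\lambda}\,\gamma\xi_i}
\le\Ex e^{\lambda\gamma^2}=(1-2\lambda)^{-1/2}.
\]
Take $s=1+t$ and $1-2\lambda=s^{-2}$. Markov's inequality gives
\[
\Pr[\norm\xi^2\ge s^2k]\le s^ke^{-k(s^2-1)/2}\le e^{-kt^2/2}\le N^{-16/3}.
\]

For the lower tail, $\Ex\xi_i^2=1$ and $\Ex\xi_i^4=3-2\sum_jb_j^4\le3$. Hence
$\Ex e^{-\lambda\xi_i^2}\le1-\lambda+\frac32\lambda^2
\le e^{-\lambda+3\lambda^2/2}$ for $\lambda>0$. Take
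$\eta=1-(1-t)^2\ge8\eps/9$ and $\lambda=\eta/3$. Markov's inequality gives
\[
\Pr[\norm\xi^2\le(1-\eta)k]\le e^{-k\eta^2/6}\le N^{-256/81}\le N^{-3}.
\]

For the time bound, treat $\eps<2/N$ exactly, as before. Otherwise $N\ge3$, and
we take $\theta=\eps/(3\sqrt M)$. Restart a solve whenever it exceeds twice the
bound on its expected time, and give up after
$\lceil\log_2(kN^2)\rceil=O(\log N)$ attempts. The probability of giving up on
any of the $k$ solves is at most $N^{-2}$. Lemma~\ref{lem:error} applies to
every completed solve, so the total failure probability is at most
$3N^{-2}\le1/N$.
\end{proof}

The algorithm of~\cite{LXZ} uses these sign vectors, scaled by $1/\sqrt k$,
with a tolerance of at most $\eps/(3N^{3/2})\le\eps/(3\sqrt M)$. The solver's
guarantee is invariant under scaling. Proposition~\ref{prop:signs} therefore
proves \eqref{eq:goal} for that algorithm as it stands, for all $0<\eps<1$.

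\section{Conclusions}

We gave a short proof that the diagonal of $\Ld$ can be estimated to relative
error in nearly linear time. The vector $a_u$ plays two roles in it. Its length
is the quantity to be estimated, and it also recovers the value at $u$ of a
mean-zero potential from the weighted differences of that potential. An error
in energy is therefore a relative error at every node, and what remains is a
tail bound for the length of a Gaussian vector. Apart from the solver, the
accuracy argument uses only the factorization $L=C^\top C$, so it should be of
use for other Gram matrices that admit a fast solver in the energy norm.

\end{document}
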